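# First order stochastic dominance with normal noise in fixed dimension: stability of solutions and exact optimization in almost linear time

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 90C34, 68Q25.

*Key words and phrases.* Stochastic programming, stochastic ordering, semi-infinite optimization, sample approximation, quantitative stability, smoothed analysis.

**Abstract**

We consider optimization problems in which an outcome, affine in a fixed number of bounded decision variables, must dominate a benchmark in the first order. Both are given by $N$ scenarios, which are arbitrary bounded vectors perturbed by independent nondegenerate normal noise of fixed size. No constraint qualification, convexity or growth condition is assumed. For dominance on a compact interval we show that, with probability tending to one, every perturbation of discrepancy $\alpha\le N^{-1/2-\varepsilon}$ preserves solvability and moves the lexicographically first optimal solution by at most $N^{1+\varepsilon}(\alpha+1/N)^2$. For dominance on any closed interval, including the whole line, and for a semialgebraic objective and decision set of bounded format, we compute an exact global solution in $O(N^{1+\varepsilon})$ arithmetic operations. The failure probability decays faster than any power of $N$. If the benchmark is noise-free, the problem encodes the clique problem, even though the outcomes remain random.

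## 1 Introduction

An outcome $X$ dominates a benchmark $Y$ in the first order if $\mathbb P[X\ge\eta]\ge\mathbb P[Y\ge\eta]$ at every threshold $\eta$. Optimization under this constraint was studied by Dentcheva and Ruszczyński [7]. In computations the distributions are represented by scenarios $U_i=(A_i,B_i,Y_i)\in\mathbb R\times\mathbb R^n\times\mathbb R$, $i=1,\dots,N$. In scenario $i$ the decision $z$ has the outcome $A_i+\langle z,B_i\rangle$, as in portfolio selection. With the slack function

$$S(z,\eta)=\#\{i: A_i+\langle z,B_i\rangle\ge\eta\}-\#\{i:Y_i\ge\eta\},$$

the sample problem reads

$$\begin{aligned}\min\ &f(z)\\ \text{s.t. }&S(z,\eta)\ge0,\quad\eta\in I,\\ &z\in Z.\end{aligned}\tag{1}$$

Here $Z\subset[-\kappa,\kappa]^n$ is compact, $f$ is continuous, and $I$ is a closed interval. The full dominance relation corresponds to $I=\mathbb R$.

We write $z\prec z'$ if $(f(z),z)$ is lexicographically smaller than $(f(z'),z')$. By *the solution* $\hat z$ we mean the first feasible point in this order. The feasible set is compact, because $S(\cdot,\eta)$ is upper semicontinuous. If it is empty we put $\hat z=\infty$, which follows all points.

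The numbers $n$ and $\kappa$ are fixed, and we make the following assumption.

**(N)** *The $U_i$ are independent normal vectors. Their means have norm at most $\kappa$, and the eigenvalues of their covariance matrices lie in $[1/\kappa,\kappa]$.*

The means and covariances are unknown and may differ arbitrarily between scenarios. This is the smoothed model of Spielman and Teng [16] with a fixed noise level. By conditioning on the components, it covers i.i.d. samples from any mixture of such laws.

The stability of first order dominance constraints was analyzed by Dentcheva, Henrion and Ruszczyński [5]. For a compact interval $I$, and under a differential constraint qualification, they obtained a Lipschitz estimate for the optimal value and upper semicontinuity of the solution set with respect to a discrepancy distance. Their qualification cannot hold on the whole line, and it requires smooth probability functions, so it does not apply at the discrete distribution of (1). Rates for solutions are known under growth conditions, for finitely many chance constraints [11] and for convex problems with dominance of higher order [6].

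Exact methods for (1) rest on mixed integer formulations [13, 15]. Enumeration of a hyperplane arrangement takes $N^{O(n)}$ operations. In the worst case the dimension cannot be removed from the exponent. A single threshold already gives the maximum feasible subsystem problem, which needs time $N^{\Omega(n)}$ under the exponential time hypothesis [9]; see also [14].

We show that the randomness of the sample can replace the regularity assumptions, and that it removes the dimension from the exponent. Neither result follows by treating the thresholds separately, since about $N$ of them matter and the active ones change with $z$. On the whole line there is a further difficulty. Constraints in the centre of the distribution involve many scenarios and fluctuate like random walks, while those in the tails depend on a few.

Several ideas come from other settings. The locally Brownian behavior of empirical counts is classical [12]. Grill, Valko and Munos [10] approximately maximize a one-dimensional Brownian path with few evaluations, using optimistic bounds and the scarcity of nearly optimal points. Such scarcity also underlies the isolation method of Beier and Vöcking [2] and the qualitative stability results of Chatterjee and Ray [3]. Our use of maximal separated families imitates the proof of the sunflower lemma [8].

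Section 2 develops two probabilistic lemmas and proves the stability estimate for compact $I$. Section 3 gives the algorithm for arbitrary $I$ and semialgebraic data, and then shows why it needs noise in the benchmark. The results are asymptotic, and the constants grow rapidly with $n$, $\kappa$ and $1/\varepsilon$.

## 2 Stability

Let $\mu_N$ and $\nu_N$ be the empirical measures of the $(A_i,B_i)$ and of the $Y_i$. For probability measures $\mu$ and $\nu$, let $\hat z(\mu,\nu)$ be the first $z\in Z$ such that $\mu[A+\langle z,B\rangle\ge\eta]\ge\nu([\eta,\infty))$ for all $\eta\in I$. Put

$$\alpha(\mu,\nu)=\sup_{z\in Z,\ \eta\in I}\max\Big\{\big|(\mu-\mu_N)[A+\langle z,B\rangle\ge\eta]\big|,\ \big|(\nu-\nu_N)([\eta,\infty))\big|\Big\}.$$

This does not exceed the distance used in [5]. Everything in this section also holds, with the same proofs, if the $Y_i$ are arbitrary constants and (N) is imposed on $U_i=(A_i,B_i)$.

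**Theorem 2.1** *Assume* (N), *and fix a compact interval $I$ and $0<\varepsilon\le1/2$. With probability $1-O((\log N)^{-1/2})$, the following holds simultaneously for all $(\mu,\nu)$ with $\alpha=\alpha(\mu,\nu)\le N^{-1/2-\varepsilon}$. Either* (1) *and the perturbed problem are both infeasible, or both are feasible and*

$$|\hat z(\mu,\nu)-\hat z|\le N^{1+\varepsilon}(\alpha+1/N)^2.\tag{2}$$

In particular, an adversary who sees the sample and replaces $t\le N^{1/2-\varepsilon}$ scenarios moves the solution by at most $N^{\varepsilon}(t+1)^2/N$.

We first fix some conventions. The norm $|\cdot|$ is the maximum norm, and $P^s$ is the closed $s$-neighborhood of a set $P$. The positive constants $c,C$ depend only on fixed parameters, and $N$ is large. Let

$$d=n+1,\qquad L=\lceil\log N\rceil,\qquad Q=\big\lceil\exp\sqrt{\log N}\big\rceil .$$

Thus $Q$ exceeds every fixed power of $L$, and $Q=N^{o(1)}$.

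An event is *negligible* if its probability is at most $e^{-cQ}$. A union of polynomially many such events is negligible. We use Bernstein's inequality in two forms, each valid outside a negligible event:

- A sum of independent terms bounded by 2, with total variance $v$, is within $Q(\sqrt v+1)$ of its mean.
- A sum of independent indicators with mean $v$ lies between $v/2-Q$ and $2v+Q$.

Let $W=[-\kappa',\kappa')^n\times[-L,L)$, where $\kappa'=\lceil\kappa\rceil+1$. With probability $1-e^{-cL^2}$, all outcomes lie in $(-L,L)$, and under (N) so do all $Y_i$. We may therefore replace $I$ by $I\cap[-L,L)$. All points $w=(z,\eta)$ below lie in $W^2$, the 2-neighborhood of $W$. Those in $N^{-2}\mathbb Z^d$ are called *grid points*.

Put $x_i(w)=A_i+\langle z,B_i\rangle-\eta$. The *intensity* $\lambda(w)$ is the sum over $i$ of the densities of $x_i(w)$ at zero. A scenario is *tame* if $|U_i|\le L$, in which case $x_i$ is $CL$-Lipschitz.

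**Lemma 2.2**

(i) *We have $\lambda\le CN$, and $\log\lambda$ is $CL^2$-Lipschitz. For an interval $T\subset[-L^{-2},L^{-2}]$, the expected number of $i$ with $x_i(w)\in T$ lies between $c\lambda(w)|T|$ and $C\lambda(w)|T|$.*

(ii) *If $s\le L^{-2}$ and $s+s'<|w-w'|/2$, the expected number of tame scenarios with $|x_i(w)|\le s$ and $|x_i(w')|\le s'$ is at most $CL\lambda(w)ss'/|w-w'|$.*

(iii) *Outside a negligible event, rounding any $w$ to a nearest grid point changes $\#\{i:x_i(w)\ge0\}$ by at most $Q$.*

**Proof.** The outcomes are normal, with bounded means and with variances in $[c,C]$. Differentiating their log-densities gives (i).

For (ii), note that $x_i(w')-x_i(w)=\langle z'-z,B_i\rangle-(\eta'-\eta)$. If $|z-z'|<|w-w'|/(2nL)$, then for a tame scenario this difference is at least $|w-w'|/2$ in absolute value, so the count is zero. Otherwise we use that, given $x_i(w)$, the variable $x_i(w')$ is normal with standard deviation at least $c|z-z'|$.

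For (iii), an affected scenario is either not tame or satisfies $|x_i|\le CLN^{-2}$ at the grid point. The expected number of these is at most 1. ∎

**Definition 2.3** Fix $\gamma>0$. With a *scale* $\rho\in[N^{-2},N^{-2\gamma}]$ we associate the tolerances

$$k(w)=\max\big\{\sqrt{\lambda(w)\rho},\,Q^2\big\},\qquad H(w)=Q^3k(w),$$

and the numbers

$$h=\rho N^\gamma,\qquad r=hQ^7,\qquad R=rQ^8,\qquad\theta=\rho Q^2/r=N^{-\gamma}Q^{-5}.$$

A point $w$ is *dense* if $\lambda(w)\rho\ge Q^4$.

At a dense point, $\lambda r\ge N^\gamma$ and $\theta\lambda r=k^2Q^2$. Over distances $O(R)$, the functions $\lambda$, $k$ and $H$ change by factors $1+o(1)$.

The next lemma says that a nearly feasible decision is nearly active in only a bounded number of places.

**Lemma 2.4** *For every $\tau$ there is a constant $m$ such that, for each scale and each interval $I'\subset I$, the following holds with probability at least $1-N^{-\tau}$. For every $z\in Z$ with $S\ge-H$ on $\{z\}\times I'$, there is a set $P$ of at most $m$ grid points such that $P^h$ contains all dense points of $\{z\}\times I'$ at which $S\le H$.*

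**Proof.** We begin with a binomial estimate. Let $X$ be binomial with parameters $u$ and $1/2$, and let $T$ be an interval of length $4H_0$, where $H_0\ge1$ and $u\ge cN^\gamma H_0^2Q^{-6}$. Then

$$\mathbb P[X\in T]\le N^{-\gamma/3}\,\mathbb P[X<\inf T]+e^{-Q}.\tag{3}$$

If $\inf T<u/2-Q\sqrt u$, this follows from Hoeffding's inequality. Otherwise, observe that for $u/2-2Q\sqrt u\le j\le u$,

$$\frac{\mathbb P[X=j-1]}{\mathbb P[X=j]}=\frac{j}{u-j+1}\ge1-\frac{CQ}{\sqrt u}.$$

Shifting $T$ to the left by an integer not exceeding $\sqrt u/Q$ therefore reduces its probability by at most a constant factor. There are at least $cN^{\gamma/2}Q^{-4}$ disjoint translates of this kind below $T$, which proves (3).

Now fix $z$ with coordinates in $N^{-2}\mathbb Z$, and divide the $\eta$-axis into cells of length $h$. Consider the cells that meet $I'$ and contain a point with $\lambda\rho\ge Q^4/2$. For such a cell $e$, let $S_e$ be the infimum of $S(z,\cdot)$ on $e\cap I'$, and let $H_e$ be the value of $H$ at its midpoint. Call the cell *violated* if $S_e<-2H_e$, and *close* if $|S_e|\le2H_e$.

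Restrict attention to the cells in one residue class modulo 3. Each forms a block with its two neighbors, and the blocks are disjoint. Reveal all $B_i$, $Y_i$ and all outcomes at $z$, with one exception: for an outcome in an outer cell of a block, reveal only the pair $\{x,x+2h\}$ in that block to which it belongs.

If $|(B_i,Y_i)|\le L$, the two alternatives have probabilities in $[1/3,2/3]$. The choice can then be generated by first deciding, with probability $2/3$, to use a fair coin. Reveal everything except the results of these fair coins.

Conditionally, the $S_e$ are independent, and each is a constant plus a binomial variable with parameters $u_e$ and $1/2$. Outside a negligible event, all $u_e\ge c\lambda h\ge cN^\gamma H_e^2Q^{-6}$. If $\zeta$ is the number of close cells, then (3) bounds the conditional expectation

$$\mathbb E\big[N^{\gamma\zeta/3}\,\mathbf 1\{\text{no cell is violated}\}\big]\le\prod_e\big(1+N^{\gamma/3}e^{-Q}\big)\le2 .$$

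Hence $\zeta\ge m/3$ occurs without a violated cell with conditional probability at most $2N^{-\gamma m/9}$. We take a union bound over the three classes and the $O(N^{2n})$ choices of $z$, and choose $m$ large.

Finally, rounding an arbitrary $z$ changes $S$ by at most $2Q$, by Lemma 2.2(iii). Under the hypothesis of the lemma the rounded point has no violated cell, and each point to be covered lies over a close cell. ∎

We next construct a random perturbation that preserves the law of the sample and leaves a prescribed set of constraints unchanged. A *frozen set* is a set

$$F=\{w:\lambda(w)\le\Theta\}\cup\Gamma^s,\tag{4}$$

where $\Theta\ge0$, $s\ge R$, and $\Gamma$ consists of at most $Q$ grid points. A grid point $w$ is *remote* if it is dense, $\lambda(w)\ge Q\Theta$, and its distance from $\Gamma$ is at least $Q^2s$.

Given $U=(U_1,\dots,U_N)$, define $U'$ as follows. Independently for each $i$, propose to add $r$ or $-r$ to $A_i$, each with probability $\theta/2$. Reject the proposal if the old or the new scenario is not tame, or if $\mathbf 1\{x_i(w)\ge0\}$ would change for some $w\in F$. Otherwise accept it with the Metropolis probability $\min\{1,p_i(\text{new})/p_i(\text{old})\}$, where $p_i$ is the density of $U_i$.

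The rejection rule is symmetric, so the pair $(U,U')$ is exchangeable. The slack function $S'$ of $U'$ equals $S$ on $F$. Only scenarios in

$$\mathcal N(w)=\{i:\ U_i\text{ is tame and }|x_i(w)|\le r\}$$

can contribute to $S'(w)-S(w)$. We write $\mathcal N(P)=\bigcup_{w\in P}\mathcal N(w)$.

**Lemma 2.5** *Fix $m$, put $p=3^{-m}$, and let a scale and a frozen set be given. For every $U$ outside a negligible set, the following statements hold, with probabilities conditional on $U$.*

(i) *Outside a negligible event, $|S'-S|\le H/4$ everywhere.*

(ii) *If $w,w'$ are grid points, $w$ is dense and $|w-w'|\ge R$, then $\#(\mathcal N(w)\cap\mathcal N(w'))\le\lambda(w)rQ^{-7}$.*

(iii) *Let $P_1,\dots,P_M$, with $mM\le Q$, be sets of at most $m$ remote points each, at mutual distances at least $R$. There are independent events $G_1,\dots,G_M$, each of probability at least $p$, such that $G_t$ is determined by the moves of the scenarios in $\mathcal N(P_t)$ and, outside a negligible event, implies $S'-S\ge4k$ on $P_t^h$.*

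**Proof.** Write $S'-S=\Delta=\sum_i\Delta_i$. Unconditionally, the $\Delta_i$ are independent, and they are centered by exchangeability. The variance of $\Delta(w)$ is at most $C\theta\lambda r\le Ck^2Q^2$.

If $|w-w'|\le2h$, then $\Delta_i(w)\ne\Delta_i(w')$ requires that scenario $i$ moves and that $|x_i(w)|\le CLh$ before or after the move. Thus $\Delta(w)-\Delta(w')$ has variance at most $C\theta\lambda Lh\le k^2Q^{-4}$. Apply Bernstein's inequality on the grid, and Lemma 2.2(iii) to both samples. Outside a negligible event we obtain

$$|\Delta(w)|\le H(w)/4,\qquad|\Delta(w)-\Delta(w')|\le k(w)\quad\text{whenever }|w-w'|\le h.\tag{5}$$

By Markov's inequality, the failure of (5) is also conditionally negligible for all $U$ outside a negligible set. This proves (i). Assertion (ii) follows from Lemma 2.2(ii).

For (iii) we need two further properties of $U$. First, the variables $\mathbb E[\Delta_i(w)\mid U_i]$ are independent, centered and bounded by $\theta$, and they vanish unless $i\in\mathcal N(w)$. Hence, outside a negligible set, all grid points satisfy

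$$\big|\mathbb E[\Delta(w)\mid U]\big|\le C\theta Q\big(\sqrt{\lambda r}+1\big)\le k(w).\tag{6}$$

Second, at every remote point $w$ at least $c\lambda(w)r$ scenarios have $-r\le x_i(w)<0$ and $|U_i|\le L-1$. We claim that $F$ blocks the moves of only $o(\lambda(w)r)$ of them.

A scenario blocked by the ball about $w'\in\Gamma$ satisfies $|x_i(w')|\le CLs$. By Lemma 2.2(ii), all these balls together block at most $Q(CL^2\lambda(w)rQ^{-2}+Q)$ of our scenarios.

Cover $\{\lambda\le\Theta\}$ by $L^C$ balls of radius $L^{-4}$ with centres $w'$ in that set. Since $\lambda(w)\ge Q\lambda(w')$, Lemma 2.2(i) gives $|w-w'|\ge L^{-2}$. A scenario blocked by such a ball satisfies $|x_i(w')|\le CL^{-3}$. Lemma 2.2(ii), with $w$ and $w'$ interchanged, bounds the total number of these by $L^C(C\Theta r+Q)$. The claim follows.

Now fix such a $U$. Call an index *shared* if it lies in two of the sets $\mathcal N(P_t)$, and *private* otherwise. For $w\in P_t$, split $\Delta(w)-\mathbb E[\Delta(w)\mid U]$ into the conditionally centered sums over shared and over private indices.

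By (ii), the shared sum has conditional variance at most $\theta\lambda rQ^{-6}=k^2Q^{-4}$. Its absolute value is therefore at most $k$ outside a negligible event.

At least $c\lambda r$ private scenarios cross $w$ upwards with probability between $\theta/4$ and $\theta/2$. The private sum thus has conditional variance at least $ck^2Q^2$. By the Berry–Esseen theorem, it exceeds $8k(w)$ with probability at least $1/3$.

Let $G_t$ be the event that this happens for all $w\in P_t$. The private sums are nondecreasing functions of the independent variables $A_i'$. Increasing events are positively correlated (Harris's inequality), so $G_t$ has probability at least $3^{-m}$. The events $G_t$ depend on disjoint sets of indices and are independent. On $G_t$, (6) gives $\Delta\ge6k$ on $P_t$, and (5) gives $\Delta\ge4k$ on $P_t^h$. ∎

**Proof of Theorem 2.1.** Put $\gamma=\varepsilon/6$ and take $\rho_0\in[N^{\gamma-1},N^{-3\gamma}]$. Consider the scales $\rho_0Q^{8l}$ for $0\le l\le T=\lfloor\gamma\sqrt{\log N}/9\rfloor$. They do not exceed $\rho_0N^\gamma$. Since $\lambda\ge cN$ near $Z\times I$, all relevant points are dense, and the tolerances satisfy $k_{l+1}=Q^4k_l$.

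Let $z_l(t)$ be the first $z\in Z$ with $S\ge tk_l$ on $\{z\}\times I$, and define

$$\mathcal A_l=\{z\in Z:\ z\preceq z_l(1),\ S\ge-k_l\text{ on }\{z\}\times I\}.$$

Let $\mathcal E_l$ be the event that $\mathcal A_l\neq\emptyset$ and that either $z_l(1)=\infty$ or $\operatorname{diam}\mathcal A_l>\rho_0N^{3\gamma}$. We shall show that $\mathbb P(\mathcal E_0)=O(1/T)$.

If a sample belongs to $\mathcal E_l$, then every sample whose slack differs from its slack by at most $k_{l+1}-k_l$ belongs to $\mathcal E_{l+1}$. In particular the events increase, and some $l<T$ satisfies $\mathbb P(\mathcal E_{l+1}\setminus\mathcal E_l)\le1/T$. Construct $U'$ at this scale with $F=\emptyset$. Lemma 2.5(i) yields

$$\mathbb P[U\in\mathcal E_l,\ U'\notin\mathcal E_l]\le2/T.\tag{7}$$

Let $z_l'(t)$ be defined from $U'$. By (7) and exchangeability, the event

$$\mathcal M=\{U\in\mathcal E_l,\ z_l'(-2)\succeq z_l(-2)\}$$

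has probability at least $\mathbb P(\mathcal E_l)/2-1/T$.

Take $U\in\mathcal E_l$ for which Lemma 2.4, with $\tau=1$, and Lemma 2.5 hold. Put $y=z_l(-2)\ne\infty$, and let $P$ be the set that Lemma 2.4 provides for $y$. We may assume that $P$ lies within distance $h$ of $\{y\}\times I$.

Obtain $U''$ from $U'$ by drawing afresh the moves of the scenarios in $\mathcal N(P)$. For all other $U$, put $U''=U'$. Then $(U,U'')$ has the same law as $(U,U')$. Let $G$ be the event of Lemma 2.5(iii) for $P$ and the new moves. Given $U$, it is independent of $\mathcal M$.

On $G$, apart from a negligible event, $S''\ge k_l$ on $\{y\}\times I$. Indeed, on $P^h$ the slack has risen by $4k_l$, and elsewhere it exceeded $H$. Thus $z_l''(1)\preceq y$.

At a grid point whose distance from $P$ is at least $R$, the difference $S''-S'$ is conditionally centered. By Lemma 2.5(ii), its conditional variance is at most $k_l^2Q^{-4}$. Hence, outside a negligible event, $|S''-S'|\le k_l$ at all $(z,\eta)\in Z\times I$ with $|z-y|\ge2R$.

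On $\mathcal M$, every $z\prec y$ has $S'<-2k_l$ at some threshold. If also $|z-y|\ge2R$, then $S''<-k_l$ there. Therefore the set $\mathcal A_l$ of $U''$ has diameter at most $4R\le\rho_0N^{3\gamma}$, and $U''\notin\mathcal E_l$. Applying (7) to $(U,U'')$ gives

$$2/T\ge p\big(\mathbb P(\mathcal E_l)/2-1/T\big)-O(1/N).$$

This proves $\mathbb P(\mathcal E_0)\le\mathbb P(\mathcal E_l)=O(1/T)$.

We use this for the boundedly many values $\rho_0=N^{i\gamma-1}$, $i\ge1$, in the permitted range. Given $(\mu,\nu)$, choose the least $i$ with $N^{i\gamma}\ge N^\gamma(N\alpha+1)^2$. Then $\rho_0\le N^{2\gamma-1}(N\alpha+1)^2\le N^{-3\gamma}$ and $k_0\ge2N\alpha$.

Every point feasible for either problem satisfies $S\ge-k_0$, and every point satisfying $S\ge k_0$ is feasible for both. Outside $\mathcal E_0$, both problems are therefore infeasible or both solutions lie in $\mathcal A_0$. This gives (2). ∎

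**Remark 2.6** The quadratic modulus cannot be improved in general. Let $Z=[0,1]$, $f(z)=z$ and $I=\{0\}$. Let the $(A_i,B_i)$ be standard normal, let half of the $Y_i$ equal $1$, and let the others equal $-1$. With probability bounded away from zero, $S(0,0)<0\le S(1,0)$, and then $S(\hat z,0)=0$. Changing $t$ benchmark values from $-1$ to $1$ gives $\alpha=t/N$ and forces $S\ge t$. Bernstein's inequality bounds the increments of $S$ by $CQ(\sqrt{N|z-z'|}+1)$. For $Q^2\le t\le N^{1/2-\varepsilon}$, the solution therefore moves by at least $cN\alpha^2/Q^2$.

Compactness of $I$ is needed in Theorem 2.1. If $I=\mathbb R$, moving any positive mass of the benchmark far to the right destroys feasibility.

## 3 Complexity of the Sample Problem

In this section $I$ is any closed interval, possibly $\mathbb R$. We assume that $Z$ and the graph of $f$ are *semialgebraic of bounded format*. This means that they are given by quantifier-free formulas in a bounded number of real polynomials of bounded degree. We count arithmetic operations and comparisons of real numbers. In Sections 3.1 and 3.2, assumption (N) includes the $Y_i$.

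### 3.1 Optimality Conditions

A feasible point is the solution exactly when every preceding point violates a constraint. We show that these violations can be found by examining a few regions, each with limited accuracy.

Fix an integer $J\ge4$, and put $\gamma=1/J$, $\beta=\lceil N^\gamma\rceil$ and $\rho_j=\beta^{-j}$. The *cubes of level $j$* are the half-open cubes of the lattice $\rho_j\mathbb Z^d$ contained in $W$. Each has $\beta^d$ children of level $j+1$.

At level $j\in\{1,\dots,J\}$ we use the scale $\rho_{j+3}$ and denote its parameters by $k_j$, $H_j$, $h_j$. Note that $h_j\le\rho_{j+2}$. A cube of level $j$ is a *leaf* if it contains a point with $\lambda\rho_{j+3}\le\sqrt\beta$. All cubes of level $J$ are leaves.

**Definition 3.1** A cube $K$ of level $j$ *refutes* $z$ if there is $\eta\in I$ with $(z,\eta)\in K$ such that either $S(z,\eta)<-2^{-J-1}k_j(z,\eta)$, or $K$ is a leaf and $S(z,\eta)<0$.

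**Theorem 3.2** *Assume* (N) *and fix $\tau$. With probability $1-O(N^{-\tau})$ there are families $\mathcal D_1,\dots,\mathcal D_J$ of cubes such that:*

(i) *$\mathcal D_1$ consists of all cubes of level 1, and each member of $\mathcal D_{j+1}$ is a child of a member of $\mathcal D_j$;*

(ii) *$\mathcal D_2,\dots,\mathcal D_J$ contain at most $L^C$ cubes in total;*

(iii) *every $z\in Z$ with $z\prec\hat z$ is refuted by a cube in one of the families.*

**Proof.** Let $D_j$ be the union of $\mathcal D_j$, and let $E_j$ be the union of the leaves in $\mathcal D_1,\dots,\mathcal D_{j-1}$. We say that $z$ satisfies an inequality *on* a set $D$ if it holds at all $(z,\eta)\in D$ with $\eta\in I$. A point $z\in Z$ *passes stage $j$* if

$$S\ge-2^{-j}k_i\ \text{ on }D_i\quad(i<j),\qquad S\ge0\ \text{ on }D_j\cup E_j.$$

We construct the families so that

$$\text{no }z\prec\hat z\text{ passes stage }j.\tag{8}$$

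For $j=1$ this is the definition of $\hat z$. For $j=J+1$, with $\mathcal D_{J+1}=\emptyset$, it implies (iii).

*Step 1: nearly active points.* With probability $1-O(N^{-\tau})$, Lemma 2.4 holds with one constant $m_0$ at all $J$ scales, both for $I$ and for its intersections with the $\eta$-sides of all cubes. Put $m=(2m_0)^J$ and $p=3^{-m}$.

Suppose that $z$ satisfies $S\ge-k_i$ on $D_i$ for all $i\le j$. Let $T_i$ be the set of points $(z,\eta)\in D_i$, $\eta\in I$, that are dense at level $i$ and satisfy $S\le H_i$. Then $T_{i+1}\subset T_i$, and $T_1$ is covered by $m_0$ balls of radius $h_1$. If $u$ balls of radius $h_i$ cover $T_i$, then $T_{i+1}$ meets at most $2u$ cubes of $\mathcal D_{i+1}$, and Lemma 2.4 applies in each. By induction,

$$T_j\subset P(z)^{h_j}\quad\text{for a set }P(z)\text{ of at most }m\text{ grid points}.\tag{9}$$

*Step 2: separated families.* In this step we fix deterministic data: a level $j$, families $\mathcal D_2,\dots,\mathcal D_j$, a set $\Gamma$ of grid points, and $l\in\{0,\dots,m\}$. Let $\sigma\le\sqrt Q$ be the total number of listed cubes and points. We omit the index $j$ from $k$, $H$, $h$.

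Let $F$ be the frozen set (4) with

$$\Theta_l=Q^{4+3l}/\rho_{j+3},\qquad s_l=RQ^{3l}.\tag{10}$$

It contains all points that are not dense. It also contains $E_j$, where $\lambda\le2\sqrt\beta/\rho_{j+2}$. Define $e=H/4$ outside $F$ and $e=0$ on $F$. Outside $F$ we have $k_i\ge\sqrt\beta\,k$ for $i<j$. Therefore

$$2e\le2^{-j-1}k_i\quad(i<j).\tag{11}$$

A *family of type $t\in\{0,1\}$* is a list of pairs $(z,P)$ with $z\in Z$. Each $P$ consists of at most $m$ remote points, these sets are at mutual distances at least $R$, and each $z$ satisfies

$$\begin{aligned}&S\ge-2^{-j-1}k_i-te&&\text{on }D_i,\ i<j,\\&S\ge0&&\text{on }E_j\cup(D_j\cap F),\\&S\ge-k&&\text{on }D_j\cap P^h,\\&S\ge H-te&&\text{on }D_j\setminus(F\cup P^h).\end{aligned}\tag{12}$$

Put $M_\sigma=(\sigma+1)L^2$. Let $\mathcal B$ be the event that there is a family of type 0 and size $M_\sigma$ whose decisions all strictly precede every point passing stage $j$. We claim that

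$$\mathbb P(\mathcal B)\le2e^{-p^2M_\sigma/2}+e^{-cQ}.\tag{13}$$

The events in this step are definable in the real exponential field, and hence measurable.

Construct $U'$ with the frozen set $F$. Let $U\in\mathcal B$ satisfy Lemma 2.5, and apply that lemma to a family witnessing $\mathcal B$. With conditional probability at least $1/2$, no exceptional event occurs and at least $M'=\lceil pM_\sigma/2\rceil$ of the events $G_t$ occur. The corresponding pairs form a family of type 1 for $U'$. By exchangeability,

$$\mathbb P(\mathcal B)\le2\,\mathbb P(\mathcal B')+e^{-cQ},$$

where $\mathcal B'$ is the event that $U$ has a family of type 1 and size $M'$ which strictly precedes every point passing stage $j$ for $U'$.

Fix $U$ satisfying Lemma 2.5, and fix one family of type 1 and size $M'$. If one of its events $G_t$ occurs and no exceptional event does, then by (11) and (12) the corresponding decision passes stage $j$ for $U'$. This family therefore witnesses $\mathcal B'$ with conditional probability at most $(1-p)^{M'}+e^{-cQ}$.

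No union bound over families is needed. Whether a family witnesses $\mathcal B'$ depends only on its last decision, and an earlier last decision gives a larger event. Every nonempty subset of the lexicographically ordered space $\mathbb R^{n+1}$ contains a nonincreasing sequence that eventually precedes or equals each of its elements. Given $U$, the event $\mathcal B'$ is thus an increasing countable union of events obeying the same bound. This proves (13).

There are at most $N^{C(\sigma+1)}$ choices of data of size $\sigma$. By (13), with probability $1-e^{-cL^2}$ the event $\mathcal B$ fails for all data with $\sigma\le\sqrt Q$. We assume this from now on, so that the data may be chosen depending on the sample.

*Step 3: induction.* Suppose that (8) holds at stage $j$, with at most $L^C$ listed cubes. Let $X$ be the set of $z\prec\hat z$ that satisfy $S\ge-2^{-j-1}k_i$ on $D_i$ for $i\le j$, and $S\ge0$ on $E_j$. By (8), every $z\in X$ has a violated constraint in $D_j$. Choose $P(z)$ as in (9).

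We construct sets $\emptyset=\Gamma_0\subset\dots\subset\Gamma_m$, which together with (10) define frozen sets $F_0\subset\dots\subset F_m$. Call $z\in X$ *unresolved in round $l$* if it satisfies $S\ge0$ on $D_j\cap F_l$. Let $P_l(z)$ consist of those points of $P(z)$ whose $h$-balls are not contained in $F_l$. For unresolved $z$ this set is nonempty, because $z$ has a violation in $D_j\setminus F_l$.

If $z$ is unresolved and all points of $P_l(z)$ are remote, then $(z,P_l(z))$ satisfies (12) with $t=0$. Choose a maximal collection of such pairs whose sets are at mutual distances at least $R$. By (8), their decisions strictly precede every point passing stage $j$. By Step 2 the collection has fewer than $M_\sigma$ members. Add all its grid points to $\Gamma_l$ to obtain $\Gamma_{l+1}$.

For each $z$ unresolved in round $l$, some $w\in P_l(z)$ now has one of three properties:

- $\lambda(w)<Q\Theta_l$;
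- $w$ is within $Q^2s_l$ of $\Gamma_l$;
- $w$ is within $R$ of $\Gamma_{l+1}$.

Indeed, if the first two fail for all $w\in P_l(z)$, then maximality gives the third. In each case the $h$-ball about $w$ lies in $F_{l+1}$. Hence $P_{l+1}(z)$ is strictly smaller than $P_l(z)$, and no point is unresolved in round $m$.

Let $\mathcal D_{j+1}$ consist of those children of non-leaf cubes of $\mathcal D_j$ that meet $\Gamma_m^{s_m}$. Since $\Theta_m\rho_{j+3}\le\sqrt\beta$, we have $D_j\cap F_m\subset D_{j+1}\cup E_{j+1}$. A point $z\prec\hat z$ passing stage $j+1$ would belong to $X$ and be unresolved in round $m$. Thus (8) holds at stage $j+1$.

Finally, $s_m\le\rho_{j+2}Q^{15+3m}\le\rho_{j+1}/2$, so $\#\mathcal D_{j+1}\le2^d\,\#\Gamma_m$. Each of the boundedly many rounds multiplies $\sigma+1$ by at most $CL^2$. Hence $\sigma\le L^C\le\sqrt Q$ throughout, which justifies the use of Step 2 and proves (ii). ∎

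### 3.2 Upper Bound

**Theorem 3.3** *Fix $n$, $\kappa$, $\varepsilon>0$ and a bound on the format of $Z$ and $f$. There is a deterministic algorithm with the following property. Under* (N), *for every closed interval $I\subset\mathbb R$ and every $\tau$, with probability $1-O(N^{-\tau})$ it stops after $O(N^{1+\varepsilon})$ operations and either returns the exact solution of* (1) *or correctly reports infeasibility. It does not use the means or covariances of the scenarios.*

The families of Theorem 3.2 depend on $\hat z$ and $\lambda$, both of which are unknown. The algorithm discovers the cubes that it needs by generating constraints. We first describe how it processes one cube.

Let $K^+$ denote the open cube concentric with $K$ and three times as large. To *open* a cube $K$ of level $j$, compute the number $u$ of scenarios for which $\mathbf 1\{x_i\ge0\}$ is not constant on $K^+$. Compute also the number $v$ of benchmark values in the $\eta$-side of $K^+$.

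If $u\le\beta^4$, call $K$ *exact* and put

$$X_K=\{z:\ S(z,\eta)<0\text{ for some }\eta\in I\text{ with }(z,\eta)\in K^+\}.$$

On $K^+$ the outcome count takes at most $u+1$ values, so at most $u+1$ order statistics of the benchmark matter. Thus $X_K$ is the projection of a set described by $O(\beta^4)$ affine functions.

If $u>\beta^4$, divide $K$ into its subcubes $K'$ of level $j+4$. On each of them, interpolate $S$ at $(J+1)^d$ equally spaced nodes by a polynomial $\pi_{K'}$ of degree at most $J$ in each variable. With $e_K=Q^2\sqrt{(u+v)/\beta^4}$, put

$$X_K=\{z:\ \pi_{K'}(z,\eta)<-e_K\text{ for some }K'\text{ and }\eta\in I\text{ with }(z,\eta)\in K'^+\}.$$

In both cases $X_K$ is open. Once the $Y_i$ have been sorted, opening a cube costs $O(N\beta^{4d})$ operations.

**Lemma 3.4** *Outside a negligible event, the following holds for all cubes $K$ of levels $1,\dots,J$. The set $X_K$ contains no feasible point, and it contains every point refuted by $K$. Every leaf is exact, and all points of a non-exact cube are dense at its level.*

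**Proof.** Let $\lambda_Y(\eta)$ be the sum of the densities of the $Y_i$. The analogues of Lemma 2.2(i) and (iii) hold for the benchmark. Both $\lambda$ and $\lambda_Y$ are constant on $K^+$ up to a factor $1+o(1)$, and we evaluate them at the centre. Bernstein's inequality gives

$$c\lambda\rho_j-Q\le u\le CL\lambda\rho_j+2Q,\qquad c\lambda_Y\rho_j-Q\le v\le C\lambda_Y\rho_j+Q .$$

For a leaf, $\lambda\rho_j\le2\beta^{7/2}$, so it is exact. For exact cubes the assertions are immediate.

Let $K$ be non-exact. Then $\lambda\rho_{j+3}\ge c\beta/L$, so its points are dense. Moreover,

$$c(\lambda+\lambda_Y)\rho_j\le u+v\le CL(\lambda+\lambda_Y)\rho_j.\tag{14}$$

An increment of $S$ within $K'^+$ has variance at most $CL(\lambda+\lambda_Y)\rho_{j+4}+1$. By Bernstein's inequality and rounding, the oscillation of $S-\mathbb ES$ on $K'^+$ is at most $CQ\sqrt{L(u+v)/\beta^4}$.

The derivatives of $\mathbb ES$ of order $J+1$ are $O(N)$. On $K'^+$ it therefore differs from its Taylor polynomial of degree $J$ by at most $CN\rho_{j+4}^{J+1}\le1$. Interpolation reproduces this polynomial and the constants, and its norm as an operator into the bounded functions on $K'^+$ depends only on $J$ and $d$. Consequently

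$$|S-\pi_{K'}|\le e_K\quad\text{on }K'^+.$$

Thus $X_K$ contains no feasible point. It contains every $z$ with $S(z,\eta)<-2e_K$ for some $(z,\eta)\in K$, $\eta\in I$. It remains to compare $e_K$ with the violation required in Definition 3.1.

If $\lambda_Y\le Q\lambda$, then (14) gives $2e_K\le Q^3k_j/\sqrt\beta\le2^{-J-1}k_j$, which suffices.

Suppose that $\lambda_Y>Q\lambda$. Let $\Lambda$ and $\Lambda_Y$ be the expected numbers of outcomes and of benchmark values lying above $\eta$ if $\eta\ge0$, and below $\eta$ if $\eta<0$. The standard bounds for normal tails give

$$\Lambda\le C\lambda,\qquad c\lambda_Y/L\le\Lambda_Y\le C\lambda_Y .$$

Hence $|\mathbb ES|=|\Lambda-\Lambda_Y|\ge c\lambda_Y/L$, while the variance of $S$ is at most $C\lambda_Y$. Since $\lambda_Y\ge\beta^4$ and $e_K\le Q^3\sqrt{\lambda_Y}$, we obtain $|S|>2e_K$ throughout $K$. In this case every violation in $K$ is detected. ∎

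The algorithm begins by opening all cubes of level 1. It then repeats the following steps.

1. Find the first point $z$ of $Z$ outside the sets $X_K$ of all opened cubes. If there is none, report infeasibility.
2. Sort the outcomes of $z$. If $z$ is feasible, return it.
3. *Visit* each cube of level 1 that contains a violated constraint $(z,\eta)$. To visit $K$, open it if this has not been done. If $z\notin X_K$ and the level of $K$ is less than $J$, visit each child that contains a violated constraint $(z,\eta)$.

**Proof of Theorem 3.3.** We work on the event on which Theorem 3.2, the instances of Lemma 2.4 in Step 1 of its proof, and Lemma 3.4 all hold. No feasible point is ever excluded, so an answer in step 1 or step 2 is correct.

Suppose that an iterate $z$ is infeasible. Then $z\prec\hat z$, and some cube of Theorem 3.2 refutes $z$. That cube and all its ancestors belong to the families $\mathcal D_j$ and contain a violated constraint of $z$. Among them, let $K$ be the largest with $z\in X_K$. Step 3 visits $K$, and $K$ was not opened before, since $z$ was not excluded. Every unsuccessful iteration therefore opens a new member of $\mathcal D_2\cup\dots\cup\mathcal D_J$. There are at most $L^C$ iterations.

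Next consider a visited cube $K$ of level $j$ with $z\notin X_K$. It contains a violation, so it is not exact, and its points are dense. It does not refute $z$, so $z$ satisfies $S\ge-k_j$ on $K$. By Lemma 2.4, at most $2m_0$ children of $K$ are visited. An iteration thus visits $O(\beta L)$ cubes.

Altogether the algorithm opens $O(\beta^dL)$ cubes, at a cost of $O(N\beta^{5d+1})$ operations. The sets $X_K$ involve $O(\beta^{5d+1})$ polynomials of bounded degree.

For step 1 we use the following result [1, Chapter 11]. Given $s$ polynomials of degree at most $D$ in $t$ variables, an adapted cylindrical decomposition, with sample points and signs, can be computed in $(sD)^{2^{O(t)}}$ operations. We apply it in the variables $(y,z,\eta)$, including the description of $y=f(z)$. The pairs $(f(z),z)$ that are not excluded form a compact union of cells, and their lexicographic minimum is a cell of dimension zero. Step 1 therefore costs $O(\beta^{C(n)})$ operations, with an exponent independent of $J$.

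The iterate is algebraic of bounded degree over the input. Each comparison of its outcomes takes $O(1)$ operations, so locating its violations takes $O(N\log N)$ operations per visited cube. The total cost is $O(N\beta^{C(n)})$. Choosing $J>C(n)/\varepsilon$ completes the proof. ∎

A returned point is always feasible, because step 2 checks it. Its optimality, or a report of infeasibility, is guaranteed with the stated probability; the algorithm does not certify it for an individual sample.

### 3.3 Lower Bound

Theorem 2.1 holds for every benchmark, so one might expect the same of Theorem 3.3. However, the continuum of thresholds lets a noise-free benchmark store a combinatorial problem that survives the noise in the outcomes.

**Theorem 3.5** *Fix $q\ge2$ and put $n=q^2+q+1$. There are a number $\kappa$ and a compact interval $I$ with the following property. From a graph with $M$ vertices, and with $N=nM^{31}$, one can construct in $O(N^2)$ operations normal laws for $(A_i,B_i)$ satisfying* (N), *bounded constants $Y_i$, and a compact semialgebraic set $Z$ of format depending only on $q$. With probability tending to one as $M\to\infty$, problem* (1) *is feasible if and only if the graph has a clique of size $q$.*

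**Proof.** Put $D=q(q+1)/2$, so that $n=2D+1$, and index the coordinates of $z$ by $0,\dots,2D$. For each $j$ in this range take $N/n$ scenarios with mean $(j,\mathbf e_j)$ and identity covariance, where $\mathbf e_j$ is a unit vector.

Let $I=[0,\log(3D+3)]$, write $x=e^\eta$, and let $\phi$ be the standard normal density. The expected fraction $\Psi(z,\eta)$ of outcomes above $\eta$ satisfies, uniformly on $I$,

$$\Psi(z,\eta)=\Psi(0,\eta)+\frac{\phi(\eta)}n\sum_{j=0}^{2D}z_je^{-j^2/2}x^j+O(|z|^2).$$

Consider vectors $t\in[0,1]^D$ with $q$ vertex coordinates $t_i$ and, for $i<i'$, edge coordinates constrained by $t_{ii'}=t_i+t_{i'}/M$. Number all coordinates by $l=1,\dots,D$. Let $Z$ consist of the vectors $z$ for which some such $t$ satisfies

$$\sum_jz_je^{-j^2/2}x^j\equiv M^{-8}\,\Pi_t(x),\qquad\Pi_t(x)=\prod_{l=1}^D(x-3l-t_l)^2 .$$

This set is compact, and quantifier elimination gives it a format depending only on $q$.

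Label the vertices $0,\dots,M-1$. The *allowed values* of a vertex coordinate are the numbers $u/M$, where $u$ is a vertex. Those of an edge coordinate are $u/M+u'/M^2$, where $u$ and $u'$ are adjacent. Let $\omega(x)$ be the smaller of $M^{-3}$ and the distance from $x$ to the set of points $3l+a$ with $a$ allowed for coordinate $l$. Define

$$G(\eta)=\Psi(0,\eta)+\frac{\phi(\eta)}n\,M^{-15}\big(2M^3\omega(x)-1\big).$$

For large $M$ this function is decreasing on $I$, with values in $(0,1)$. By approximating its quantiles we choose bounded $Y_i$ with $\#\{i:Y_i\ge\eta\}=NG(\eta)+O(1)$ on $I$.

The Taylor remainder is $O(M^{-16})$. Outside a negligible event, the sampling error is uniformly $O(Q/\sqrt N)=o(M^{-15})$. Thus, uniformly on $Z\times I$,

$$\frac{nM^{15}}{N\phi(\eta)}\,S(z,\eta)=M^7\Pi_t(x)+1-2M^3\omega(x)+o(1).\tag{15}$$

A clique gives a vector $t$ whose coordinates are all allowed. The distinct roots of $\Pi_t$ are at least 2 apart, so $\Pi_t\ge\omega^2$. If $\omega(x)\le M^{-3}/4$, the right side of (15) is at least $1/2-o(1)$. Otherwise it is at least $M/16-1-o(1)$. Hence $z$ is feasible.

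Conversely, let $z$ be feasible. Evaluating (15) at the roots of $\Pi_t$ shows that each $t_l$ is within $M^{-3}$ of an allowed value. Let $u_i/M$ be the value near the vertex coordinate $t_i$. Then $u_i/M+u_{i'}/M^2$ is within $3M^{-3}$ of an allowed edge value. Both numbers are multiples of $M^{-2}$, so they coincide. Therefore $u_1,\dots,u_q$ are pairwise adjacent. ∎

**Corollary 3.6** *If Theorem 3.3 with $\varepsilon=1$ remained true for arbitrary bounded constants $Y_i$, then for every fixed $q$, cliques of size $q$ could be detected with high probability using $O(M^{62})$ arithmetic operations and normal random numbers.*

The exponent does not depend on $q$. For Turing machines, a bound of this form is incompatible with the exponential time hypothesis, taken in its randomized version [4].
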